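# Tight Limits for Safe Reinforcement Learning with Binary Feedback under Single-Policy Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett, Misra and Kallus showed that an agent given binary safety labels between episodes can learn a near-optimal safe policy in polynomially many episodes, without ever acting unsafely. Their theorem assumes a bounded disagreement coefficient under *every* safe policy. We determine what remains when the coefficient is at most $\theta$ only under the *optimal* safe policy. For known dynamics, horizon $H$ and violation probability $\delta$, the worst-case number of episodes is
$$\exp\Big((1+o(1))\sqrt{2H\ln\theta\,\ln(1/\delta)}\Big)$$
over a wide range of parameters. It saturates at $\theta^{(1+o(1))H}$ for learners that, like their algorithm SABRE, are safe with certainty. The lower bound allows unlimited labels. The matching algorithm deliberately takes a small fraction of the actions that it cannot certify. The obstruction also occurs for halfspaces with linear dynamics and standard Gaussian states, where a small constant violation probability already forces $\exp(\Omega(\sqrt H))$ episodes.

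## 1 Introduction

In many applications of reinforcement learning (RL), safety is defined by a person who can review the agent's experience but cannot supervise it live. Bennett et al. (2023) model this with an oracle that labels state, action pairs as safe or unsafe between episodes. Their guarantee for SABRE depends on the largest disagreement coefficient of any safe policy. This is a demanding condition, since a policy can create an irregular state distribution just by giving up in selected states. One would prefer to assume only that safety is easy to learn where the optimal policy goes.

As a running example, take a delivery robot that must pass $H$ doorways and turns back whenever it is unsure how to pass one safely. A few unusual loads make it turn back at the first doorway, so it never sees the second doorway with those loads. That gap in its data leaves it unsure about a wider range of loads at the second doorway, which widens the gap at the third. Each doorway is easy in isolation, but the robot's own caution censors the data it needs.

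We show that this effect is unavoidable, and we compute its rate.

1. With a coefficient bounded only under the optimal policy, every safe learner needs superpolynomially many episodes on some small, known block MDP (Theorem 1).
2. An algorithm that takes calibrated risks matches this bound, including the leading constant of the exponent over a wide range of parameters (Theorem 2 and Corollary 1).
3. For halfspaces and Gaussian states in dimension $m+1$, certain safety costs $m^{H/2+O(1)}$ episodes at fixed $H$. A small constant risk costs $\exp(\widetilde\Theta(\sqrt H))$ when $m$ is a large multiple of $H$ (Theorem 3).

All of our hard instances become polynomially easy if labels are available before acting, or if only the final policy has to be safe.

**Math Notation.** We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=1$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. We assume the usual measurability conditions for VC classes.

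## 2 Problem Setup

**Markov Decision Process.** The MDP has horizon $H$, disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, $A$ actions, and rewards in $[0,1]$. Policies are randomized and Markov. Policy $\pi$ has trajectory law $\mathbb P_\pi$ and expected return $V(\pi)$. To isolate the cost of safety, we let the learner know the transitions and rewards. Our lower bounds therefore also hold when these are unknown, whatever blackbox RL algorithm is available.

**Safety Considerations.** Action $a$ is safe in state $s$ if $f^\star(s,a)=1$. The unknown $f^\star$ belongs to a known class $\mathcal F$ of $\pm1$-valued functions of VC dimension at most $d$, where $d\ge1$. Each state has a known *fallback* action that is safe under every $f\in\mathcal F$. The set $\Pi_{\rm safe}$ consists of the policies that use only safe actions in every state, and $V^\star$ is their best value.

**Obtaining Safety Feedback.** Between episodes, the learner may request $f^\star(s,a)$ for any action $a$ and any state $s$ it has observed. We do not charge for these requests.

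**Problem Setup Summary.** An $(\epsilon,\delta)$-*learner* runs at most $n$ episodes, with arbitrary dependence on the history, and returns a policy $\hat\pi$. For every $f^\star\in\mathcal F$ it must ensure that:

1. with probability at least $1-\delta$, all training actions are safe and $\hat\pi\in\Pi_{\rm safe}$;
2. with probability at least $3/4$, $V(\hat\pi)\ge V^\star-\epsilon$.

For $\delta\le1/4$, the goal set by Bennett et al. implies this one. SABRE satisfies the first requirement with $\delta=0$.

## 3 Learning Safety from Self-Censored Data

For $f\in\mathcal F$, let $E_h(f)=\{s\in\mathcal S_h:f(s,\cdot)\ne f^\star(s,\cdot)\}$. The disagreement coefficient of $\pi$ at step $h$ is
$$\theta_{h,\pi}=\sup_{\rho>0}\frac1\rho\,\mathbb P_\pi\Big(s_h\in\bigcup\big\{E_h(f):\mathbb P_\pi(s_h\in E_h(f))\le\rho\big\}\Big).$$
This is the quantity $\theta_{h,\pi}(0)$ of Bennett et al.

Our hard instances formalize the delivery robot. A **corridor** is specified by a distribution $\nu$ of *types* $y$, kernels $Q_h(\cdot\mid y)$, and a class $\mathcal G$ of $\pm1$-valued classifiers of observations $x=(y,z)$.

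- Each episode draws one type $y\sim\nu$. At step $h$ the state is $(h,x_h)$, where $x_h=(y,z_h)$ and $z_h\sim Q_h(\cdot\mid y)$ is drawn afresh.
- The actions are $+1$, $-1$ and the fallback *stop*. Either of $\pm1$ continues the episode, and earns reward $1$ at step $H$. All other rewards are zero. After stopping, the agent passes through idle states $(h,\bot)$, where every action is safe.
- The safety class is $\mathcal F=\mathcal G^H$. Under $(g_1,\dots,g_H)$, the only unsafe action in state $(h,x)$ is $-g_h(x)$.

Thus $V^\star=1$. Under every optimal safe policy, $x_h$ has law $\nu\otimes Q_h$, whatever $f^\star$ is.

Fix a reference classifier $g_0\in\mathcal G$ and priors $\mu_1,\dots,\mu_H$ on $\mathcal G$. Define
$$Z(x)=\{g\in\mathcal G:g(x)\ne g_0(x)\},\qquad p_h(y)=\mathbb E_{z\sim Q_h(\cdot\mid y)}\,\mu_h(Z(y,z)).$$
The following lemma is our main tool for lower bounds.

**Lemma 1.** *Let $\lambda\ge1$. Suppose that functions $0\le q_h\le p_h$ and $e_h\ge0$ of the type, with $q_0=0$, satisfy the following.*

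- *(a) For all $h$, $y$ and $W\subseteq\mathcal G$ with $\mu_h(W)\le\frac12$,*
$$\mathbb P_{z\sim Q_h(\cdot\mid y)}\big(\mu_h(Z(y,z)\setminus W)<q_h(y)\big)\le\frac1{2\lambda}.$$
- *(b) For all $h\in[H]$, $p_h\le\lambda q_{h-1}+e_h$.*
- *(c) $\nu(p_H\ge\frac14)\ge2\epsilon$.*

*Let $\eta=\sum_h\mathbb E_\nu[e_h]$. If $\delta\le1/(32\lambda)$, then every $(\epsilon,\delta)$-learner for the corridor has*
$$n\ge\frac1{16\eta}-\frac{33}\epsilon.$$

Condition (a) says that a fresh observation usually carries a risk that earlier labels have not ruled out. Condition (b) lets this risk grow by a factor of order $1/\delta$ per step without increasing $\eta$.

### 3.1 Challenges with Taking Only Certified Actions

Suppose the agent falls back whenever the classifiers consistent with its labels disagree. Let $U_h$ be the fraction of optimal trajectories lost in this way by step $h$, and let $\gamma$ be the statistical error on the rest. A consistent classifier can then have error $U_h+\gamma$ at step $h+1$. The disagreement coefficient gives only
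$$U_{h+1}\le U_h+\theta(U_h+\gamma),$$
which grows exponentially. Theorem 1 shows that this growth is real for every learner with $\delta=0$.

### 3.2 Thinned Forward Exploration

Our algorithm instead allows the agent to follow its best guess with probability $\kappa$ in uncertain states. A trajectory that has met $k$ uncertain states then stays in the data with weight $\kappa^k$.

> **Algorithm 1.** Input: $\kappa\in[0,1)$, accuracy $\gamma$, batch size $\ell$, cover size $C$.
>
> For $h=1,\dots,H$:
>
> 1. Let $\Pi_h$ consist of the policies that use the fallback from step $h$ on, and obey two rules in each state $s\in\mathcal S_l$ with $l<h$. They use only actions with $\hat f_l(s,a)=1$. If $s\in D_l$, they give the fallback probability at least $1-\kappa$.
> 2. Find $\pi_1,\dots,\pi_C\in\Pi_h$ such that $\mathbb P_\pi(s_h\in B)\le\sum_i\mathbb P_{\pi_i}(s_h\in B)+\gamma/2$ for all $\pi\in\Pi_h$ and $B\subseteq\mathcal S_h$. If there are none, return the fallback policy.
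> 3. Run $\ell$ episodes, each with an independent, uniformly chosen $\pi_i$. Label all actions in the states seen at step $h$.
> 4. Let $\mathcal V_h\subseteq\mathcal F$ be the functions consistent with these labels, and pick $\hat f_h\in\mathcal V_h$. Let $D_h\subseteq\mathcal S_h$ be the states where two members of $\mathcal V_h$ disagree on some action.
>
> Return the best policy that, for every $h$, uses the fallback on $D_h$ and only actions approved by $\hat f_h$ on $\mathcal S_h\setminus D_h$.

Since $f^\star\in\mathcal V_h$, the returned policy is always safe. If $\kappa=0$, so is every training action.

## 4 Theoretical Analysis

We replace the all-policy condition of Bennett et al. (their Assumption 4) with the following.

**Assumption 1.** Some optimal safe policy $\pi^\star$ has $\theta_{h,\pi^\star}\le\theta$ for all $h$, where $\theta\ge1$ is known.

We keep their policy-cover condition (their Assumption 3), in the form that their proof uses.

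**Assumption 2.** For a known $C$, every nonempty $\Pi'\subseteq\Pi_{\rm safe}$ contains policies $\pi_1,\dots,\pi_C$, not necessarily distinct, with $\mathbb P_\pi(s_h\in B)\le\sum_i\mathbb P_{\pi_i}(s_h\in B)$ for all $\pi\in\Pi'$, $h$ and $B$.

Both of our general bounds involve one function. For $r,\omega>1$, let
$$\Lambda(H,r,\omega)=r^K,\qquad K=\max\Big\{k\ge0:\sum_{j=1}^k\Big\lceil\frac{j\ln r}{\ln\omega}\Big\rceil\le H\Big\}.$$
It equals $r^H$ when $\omega\ge r^H$, and we give it this value at $\omega=\infty$. With $a=\ln r$ and $b=\ln\omega$, Appendix D shows that
$$\sqrt{2Hab}-b-\tfrac32a\ \le\ \ln\Lambda(H,r,\omega)\ \le\ \sqrt{2Hab}.\tag{1}$$

**Theorem 1 (lower bound).** *Let $H\ge2$, $\theta\ge8$, $0<\epsilon\le\frac14$ and $0\le\delta<\frac1{128}$. There is a block MDP with three actions and $O(H^2)$ latent states, and a safety class with $d=O(H^2\ln\theta)$, such that Assumptions 1 and 2 hold for every $f^\star\in\mathcal F$ with $C=O(H^2)$, and every $(\epsilon,\delta)$-learner has*
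$$n\ge\frac1\epsilon\left(\frac{\Lambda\big(H-1,\ \theta/4,\ 1/(128\delta)\big)}{16H}-33\right).$$

For the upper bound, let $\gamma_0=\epsilon H^{-3}(2H\theta)^{-H-2}$ and
$$L=c\,C\big(d\ln(2A)\ln(4C/\gamma_0)+\ln(4H/\delta)\big),$$
where $c$ is a large universal constant. Thus $L$ is polynomial in $C,d,H$ and in the logarithms of the other parameters.

**Theorem 2 (upper bound).** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,\frac14]$. For suitable $\gamma$ and $\ell$, Algorithm 1 has the following guarantees.*

*(i) With $\kappa=\delta/(4H^2L)$, it uses at most*
$$\frac{8LH^6\theta^2}\epsilon\,\Lambda\big(H,\ 2H\theta,\ 4H^2L/\delta\big)$$
*episodes. With probability at least $1-\delta$, it takes no unsafe action and returns an $\epsilon$-optimal safe policy.*

*(ii) With $\kappa=0$, it uses at most $2LH^2(1+\theta)^H/\epsilon$ episodes and is always safe. Its output is $\epsilon$-optimal with probability at least $1-\delta$.*

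Let $n^\star$ be the number of episodes that the best $(\epsilon,\delta)$-learner needs, in the worst case over instances with $A,C,d\le H^4$ that satisfy both assumptions for every $f^\star$.

**Corollary 1.** *Fix $\epsilon\in(0,\frac14]$, and let $H\to\infty$ with $\theta\le2^H$.*

*(i) If $\ln H=o(\ln\theta)$, $\ln H=o(\ln(1/\delta))$ and $\ln(1/\delta)=o(H\ln\theta)$, then*
$$\ln n^\star=(1+o(1))\sqrt{2H\ln\theta\,\ln(1/\delta)}.$$

*(ii) If $\theta\to\infty$ and $0\le\delta\le\theta^{-H}$, then $\ln n^\star=(1+o(1))H\ln\theta$.*

*(iii) If $\theta\ge8$ and $\delta\in(0,\frac1{128})$ are fixed, then $\ln n^\star$ is $\Omega(\sqrt H)$ and $O(\sqrt H\ln H)$.*

So the polynomial guarantee of SABRE cannot be extended to Assumption 1 by any algorithm. Under the all-policy condition, certain safety is affordable. Under Assumption 1, accepting a small risk reduces the exponent from order $H$ to order $\sqrt H$, up to logarithms.

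**Proof Overview.** Complete proofs are in the appendices. For the lower bound, put $r=\theta/4$ and arrange that about $r^j$ training episodes have type $j$. If the classifiers disagree on this type too rarely for labels to separate them, a safe learner can continue on only about a $\delta$ fraction of those episodes. After $j\ln r/\ln(1/\delta)$ such steps, type $j$ has disappeared from the data.

We then make all classifiers differ substantially on type $j$. The optimal policy still sees this type, so its disagreement coefficient stays small while we repeat the process on type $j+1$. Summing the durations gives the definition of $\Lambda$.

The upper bound follows the same schedule. Over $k$ steps, thinning inflates the statistical error by $\kappa^{-(k-1)}$, while the mass already lost is multiplied by only $1+k\theta$. As the lost mass grows, longer blocks become affordable.

### 4.1 Examples

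**Halfspaces with Gaussian States.** In the *Gaussian corridor*, $y\sim N(0,1)$, $z_h\sim N(0,I_m)$, and $\mathcal G$ consists of all homogeneous halfspaces in $\mathbb R^{m+1}$. The dynamics are linear: one coordinate persists and the others are refreshed.

Under the optimal policy every observation is standard Gaussian. Assumption 1 therefore holds with $\theta=\pi\sqrt{m+1}$, by the bound of Hanneke (2007) for homogeneous halfspaces under the uniform distribution on the sphere. Also $d\le H(m+1)$.

**Theorem 3.** *There is a universal constant $c_1$ such that, for $H,m\ge2$, every $(\frac14,\delta)$-learner for the Gaussian corridor satisfies the following.*

*(i) If $\delta\le\frac1{352}$ and $m\ge c_1H$, then $n\ge e^{\sqrt H/4}/(16H)-132$.*

*(ii) If $\delta=0$ and $m\ge c_1H\ln m$, then $n\ge\frac1{10}\big(\frac m{128H\ln m}\big)^{H/2}-1$.*

The conclusion of Theorem 2 holds with $C=2$ in every corridor satisfying Assumption 1 (see the end of Appendix C). For fixed $\delta>0$ and $m$ polynomial in $H$, part (i) is therefore tight up to a factor $O(\ln H)$ in the exponent. For fixed $H$, part (ii) is tight up to a factor $m^{1+o(1)}$.

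Under every policy, the non-idle observations have density at most the Gaussian density. Linear safety functions and bounded densities thus do not by themselves give a polynomial guarantee.

**Unsafe Training or Real-Time Labels.** Suppose the learner may act unsafely in training, or may query the current state before acting. It can then complete every episode of a corridor. By the net theorem stated in Appendix C, after $\widetilde O(H\theta d/\epsilon)$ episodes all consistent classifiers have error at most $\epsilon/(H\theta)$ at each step. Each disagreement region then has mass at most $\epsilon/H$, so stopping on these regions is safe and $\epsilon$-optimal. Theorems 1 and 3 therefore separate the offline safe model from both relaxations.

## 5 Related Work

The closest work is Bennett et al. (2023), from which we take the model, the policy-cover condition, and the way suboptimality is bounded by visits to the disagreement region. Wachi et al. (2024) study binary feedback under a generalized linear model. Other safe RL settings admit polynomial guarantees, for example with numeric feedback (Amani et al., 2021) or known costs (Huang et al., 2022). Saunders et al. (2018) and Plaut et al. (2025) allow help in real time. We know of no earlier upper or lower bound for the offline model under a single-policy disagreement condition.

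A corridor of length one is reliable learning (Rivest and Sloan, 1988), also called perfect selective classification (El-Yaniv and Wiener, 2010). That problem can be hard for unfavorable distributions, but is easy when the disagreement coefficient is small. Each step of our corridors is easy in this sense. Zhang and Zhou (2025) prove label lower bounds for active learning from several freely accessible distributions, and these are polynomial in the coefficient.

Trading mistakes for abstentions is an established idea (Sayedi et al., 2010). Blanchard et al. (2026) give tight trade-offs, including when abstaining hides the current label. In our model, abstaining instead hides all later observations of the episode. Goel et al. (2026) study imitation with a stop action under a shift in dynamics.

Assumption 1 is motivated by single-policy concentrability in offline RL (Rashidinejad et al., 2021). Geometric error amplification is known for offline linear value estimation (Wang et al., 2021), where the data distribution is fixed in advance. The step-by-step structure of Algorithm 1 follows forward training (Ross and Bagnell, 2010) and policy-cover methods (Misra et al., 2020).

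## 6 Conclusion

The all-policy disagreement condition behind SABRE cannot be weakened to a condition on the optimal policy at polynomial cost. The true cost is governed by $\Lambda$, and it is superpolynomial even for halfspaces with Gaussian states.

Our upper bound uses known transitions and does not try to limit computation or labels. We do not know whether its rate is attainable with only a blackbox RL algorithm. For constant $\theta$ and $\delta$, a factor of $\ln H$ also remains between our two exponents.

## Appendix A. Proof of Lemma 1

Pad the learner to exactly $n$ episodes by stopping at once in any unused ones. Then run $\hat\pi$ for $\lceil32/\epsilon\rceil$ extra episodes, for a total of $T\le n+33/\epsilon$. For every $f^\star$, the probability of an unsafe action in these $T$ episodes is at most $\delta$.

Consider the run against $f_0=(g_0,\dots,g_0)$. Order the pairs $(k,h)$ of episode and step by time, and let $y_k$ and $x_{kh}=(y_k,z_{kh})$ be the type and observation. Put $Z_{kh}=Z(x_{kh})$ if the agent is not idle at $(k,h)$, and $Z_{kh}=\emptyset$ otherwise. Define
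$$X_{kh}=\mu_h(Z_{kh}),\qquad X'_{kh}=\mu_h\Big(Z_{kh}\setminus\bigcup_{l<k}Z_{lh}\Big).$$

Let $I_{kh}$ indicate that all of the following hold:

- the agent is not idle at $(k,h)$;
- no unsafe action was taken before $(k,h)$;
- the sum of $X$ over pairs before $(k,h)$ is at most $\frac12$.

Let $Y_{kh}$ indicate that $I_{kh}=1$ and the agent plays $g_0(x_{kh})$. Then $I_{k,h+1}\le Y_{kh}$. Since $I_{kh}$ is determined before $z_{kh}$ is drawn,
$$F:=\mathbb E\sum_{k,h}I_{kh}X_{kh}=\mathbb E\sum_{k,h}I_{kh}\,p_h(y_k).$$

**Step 1: the risk budget.** We claim that
$$\mathbb E\sum_{k,h}Y_{kh}X'_{kh}\le2\delta.\tag{2}$$
Draw $g_h\sim\mu_h$ independently of each other and of the run, and put $f=(g_1,\dots,g_H)$. Call $(k,h)$ a *surprise* if $g_h\in Z_{kh}$.

Run the learner against $f$ with the same randomness. Every state observed before the first surprise has the same labels under $f$ and $f_0$, and the oracle answers only about finished episodes. The two runs therefore coincide up to and including the action at the first surprise. If $Y_{kh}=1$ there, that action is unsafe under $f$.

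Condition on the run against $f_0$, and suppose $I_{kh}=1$. The pair $(k,h)$ is the first surprise among pairs with step $h$ with probability $X'_{kh}$. Independently, by a union bound, there is no earlier surprise at another step with probability at least $\frac12$. So $(k,h)$ is the first surprise with probability at least $X'_{kh}/2$. These events are disjoint for different pairs, which proves (2).

**Step 2: an upper bound on $F$.** Because $q_h\le p_h$,
$$Y_{kh}\,q_h(y_k)\le Y_{kh}X'_{kh}+I_{kh}\,p_h(y_k)\,\mathbf 1\{X'_{kh}<q_h(y_k)\}.$$
When $I_{kh}=1$, the set $W=\bigcup_{l<k}Z_{lh}$ has $\mu_h(W)\le\frac12$, and it is determined before $z_{kh}$ is drawn. Condition (a) and (2) give
$$\mathbb E\sum_{k,h}Y_{kh}\,q_h(y_k)\le2\delta+\frac F{2\lambda}.$$
By condition (b) and $I_{k,h+1}\le Y_{kh}$,
$$F\le\lambda\,\mathbb E\sum_{k,h}Y_{kh}\,q_h(y_k)+T\eta\le2\lambda\delta+\frac F2+T\eta.$$
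Hence $F\le\frac18+2T\eta$.

**Step 3: a lower bound on $F$.** Condition on an output with $V(\hat\pi)\ge1-\epsilon$. Each extra episode is then idle at step $H$ with probability at most $\epsilon$. By condition (c), the variables $X_{kH}$ of the extra episodes have mean at least $(2\epsilon-\epsilon)/4$. They are independent and lie in $[0,1]$, so their sum has mean $\xi\ge8$ and variance at most $\xi$. By Chebyshev's inequality, the sum is at most $\frac12$ with probability at most $\xi/(\xi-\frac12)^2<\frac17$.

Thus, with probability at least $\frac34-\frac17-\frac1{32}>\frac12$, no action is unsafe and $\sum X_{kh}>\frac12$. On this event, $I_{kh}X_{kh}=X_{kh}$ up to and including the pair at which the running sum first exceeds $\frac12$. It follows that $F\ge\frac14$.

Steps 2 and 3 give $T\ge1/(16\eta)$, which proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Let $r=\theta/4\ge2$ and $\omega=\min\{1/(128\delta),r^H\}$. Write $\Lambda(H-1,r,\omega)=r^K$. Capping $\omega$ at $r^H$ does not change this value.

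**Construction.** The types are $0,\dots,K$, with $\nu(j)=2\epsilon r^{j-K}$. These masses sum to less than $4\epsilon\le1$, and a blank type takes the remainder. Set
$$t_{-1}=t_0=1,\qquad t_j=t_{j-1}+\lceil j\ln r/\ln\omega\rceil,$$
so that $t_K\le H$. Put $p_h(\text{blank})=0$ and
$$p_h(j)=\begin{cases}0,&h<t_{j-1},\\ \frac12\min\{1,\ r^{-j}\omega^{h-t_{j-1}}\},&h\ge t_{j-1}.\end{cases}$$
Then $p_h(j)=\frac12$ whenever $h\ge t_j$.

Let $N=\lceil32r^H\ln(8r^H)\rceil$. Under $Q_h(\cdot\mid y)$, the vector $z\in\{0,1\}^N$ has independent Bernoulli$(p_h(y))$ coordinates. The class $\mathcal G$ consists of $g_0\equiv1$ and the $N$ classifiers $(y,z)\mapsto(-1)^{z_i}$. Each $\mu_h$ is uniform on these $N$ classifiers, so $p_h$ agrees with its definition in Section 3. We have
$$d\le\log_2|\mathcal F|=H\log_2(N+1)=O(H^2\ln\theta).$$

**Assumption 1.** Fix $h$, and let $J$ be the largest type with $t_{J-1}\le h$. On type $\max\{J-1,0\}$ the vector $z$ is uniform, so any two distinct members of $\mathcal G$ disagree there with probability $\frac12$. Under the optimal policy, their distance is therefore at least $\nu(J)/(2r)$.

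On the blank type and on types above $J$, we have $z=0$ almost surely, and all classifiers agree. Every disagreement region thus has mass at most $\sum_{j\le J}\nu(j)\le2\nu(J)$. The coefficient is at most $4r=\theta$, for every $f^\star$.

**Assumption 2.** The corridor is a block MDP with latent states $(h,y)$ and $(h,\bot)$, of which there are at most $H(H+2)$. Given $\Pi'$, choose for each latent state a policy that reaches it with at least half the supremum probability over $\Pi'$, and list that policy twice. The law of the observed state given the latent state does not depend on the policy. So this list is a cover, of size at most $2H(H+2)$.

**Applying Lemma 1.** Take $q_h=p_h/4$ and $\lambda=4\omega$, so that $\delta\le1/(32\lambda)$.

Condition (a) is trivial when $p=p_h(y)$ is zero. Otherwise $p\ge r^{-H}/2$, and $N\mu_h(Z(y,z)\setminus W)$ is binomial with mean at least $Np/2$. By the Chernoff bound, it falls below $Np/4$ with probability at most
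$$e^{-Np/16}\le\frac1{8r^H}\le\frac1{2\lambda}.$$

For condition (b), we have $p_h(j)\le\lambda q_{h-1}(j)$ unless $h=t_{j-1}$. At that step set $e_h(j)=r^{-j}/2$, and set $e_h=0$ otherwise. Then
$$\eta=\sum_{j=0}^K2\epsilon r^{j-K}\cdot\frac{r^{-j}}2=(K+1)\epsilon r^{-K}\le H\epsilon r^{-K}.$$

Condition (c) holds because $p_H(K)=\frac12$ and $\nu(K)=2\epsilon$. Lemma 1 now gives the theorem. ∎

## Appendix C. Proof of Theorem 2

We use the net theorem of Blumer et al. (1989). For a family of sets of VC dimension $D$, an i.i.d. sample of size $O(\alpha^{-1}(D\ln(2/\alpha)+\ln(2/\beta)))$ meets every member of probability greater than $\alpha$, with probability at least $1-\beta$.

The family $\{E_h(f):f\in\mathcal F\}$ has VC dimension $O(d\ln(2A))$. Indeed, by Sauer's lemma it has at most $(eAk/d)^d$ traces on $k\ge d$ states.

Let $r=2H\theta$. In case (i), write $\Lambda(H,r,1/\kappa)=r^K$ and take $\gamma=\epsilon/(H^3r^{K+2})$. In case (ii), take $\gamma=\epsilon/(H(1+\theta)^H)$. In both cases $\gamma\ge\gamma_0$. Take $\ell=\lceil L/\gamma\rceil$. The number of episodes is at most $H\ell\le2HL/\gamma$, as claimed.

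**Estimation and safety.** Call stage $h$ *successful* if it finds a cover and
$$\mathbb P_\pi(s_h\in E_h(f))\le\gamma\qquad\text{for all }\pi\in\Pi_h,\ f\in\mathcal V_h.\tag{3}$$
Suppose that all stages before $h$ were successful, and let $\pi\in\Pi_h$. An unsafe action at step $l<h$ requires $s_l\in E_l(\hat f_l)\subseteq D_l$. This has probability at most $\gamma$, because $\pi$ agrees with a member of $\Pi_l$ before step $l$. In such a state, $\pi$ departs from the fallback with probability at most $\kappa$. So an episode under $\pi$ is unsafe with probability at most $H\kappa\gamma\le\gamma/2$.

Move all the probability that $\pi$ gives to unsafe actions onto the fallback. The result lies in $\Pi_h\cap\Pi_{\rm safe}$, and its trajectory law is within $\gamma/2$ of $\mathbb P_\pi$ in total variation. Assumption 2, applied to $\Pi_h\cap\Pi_{\rm safe}$, therefore shows that the cover sought in line 2 exists.

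Whichever cover is chosen, apply the net theorem to its uniform mixture with $\alpha=\gamma/(2C)$ and $\beta=\delta/(2H)$. With probability at least $1-\beta$, every $f\in\mathcal V_h$ has $\sum_i\mathbb P_{\pi_i}(s_h\in E_h(f))\le\gamma/2$, which gives (3).

All stages thus succeed with probability at least $1-\delta/2$. The probability of an unsafe action in a stage whose predecessors all succeeded is at most
$$H\ell\cdot H\kappa\gamma\le2H^2L\kappa\le\delta/2.$$
It remains to prove $\epsilon$-optimality when all stages succeed.

**A block recursion.** Let $U_i=\mathbb P_{\pi^\star}(s_l\in D_l\text{ for some }l\le i)$, with $U_0=0$. The policy that falls back on the sets $D_l$ and follows $\pi^\star$ elsewhere is a candidate for the output. Its value is at least $V^\star-HU_H$, so it suffices to show $U_H\le\epsilon/H$.

We claim that, for $k\ge1$ and $i+k\le H$,
$$U_{i+k}\le(1+k\theta)U_i+k^2\theta\gamma\kappa^{1-k}.\tag{4}$$
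When $\kappa=0$ we use only $k=1$, with $\kappa^0=1$.

Define a policy $\tilde\pi$ at each step $l$ as follows. Off $D_l$ it follows $\pi^\star$. On $E_l(\hat f_l)$ it falls back. On the rest of $D_l$ it follows $\pi^\star$ with probability $\kappa$ and otherwise falls back. This policy obeys both rules of line 1, so (3) applies to its state distribution at every step.

For $i<l\le i+k$ and $f\in\mathcal V_l$, let $B_l(f)$ be the event that
$$s_j\notin D_j\ \text{ for }j\le i,\qquad s_j\notin E_j(\hat f_j)\ \text{ for }i<j<l,\qquad s_l\in E_l(f).$$
Along such a trajectory, $\tilde\pi=\pi^\star$ at steps up to $i$. At the at most $k-1$ steps strictly between $i$ and $l$, we have $\tilde\pi\ge\kappa\pi^\star$. Hence
$$\kappa^{k-1}\,\mathbb P_{\pi^\star}(B_l(f))\le\mathbb P_{\tilde\pi}(s_l\in E_l(f))\le\gamma.$$

Now let $i<h\le i+k$ and $f\in\mathcal V_h$. If $s_h\in E_h(f)$, then either the trajectory visits some $D_j$ with $j\le i$, or $B_l(\hat f_l)$ occurs for some $i<l<h$, or $B_h(f)$ occurs. So
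$$\mathbb P_{\pi^\star}(s_h\in E_h(f))\le U_i+k\gamma\kappa^{1-k}.$$
Since $D_h=\bigcup_{f\in\mathcal V_h}E_h(f)$, Assumption 1 gives $\mathbb P_{\pi^\star}(s_h\in D_h)\le\theta(U_i+k\gamma\kappa^{1-k})$. A union bound over the $k$ values of $h$ proves (4).

**Solving the recursion.** In case (ii), (4) says $U_{i+1}+\gamma\le(1+\theta)(U_i+\gamma)$. Thus $U_H\le\gamma(1+\theta)^H=\epsilon/H$.

In case (i), cut $[H]$ into consecutive blocks, where block $j$ has length $\lceil j\ln r/\ln(1/\kappa)\rceil$ and the last block is truncated. There are at most $\min\{K+1,H\}$ blocks. The length $k$ of block $j$ satisfies
$$\kappa^{1-k}\le r^j,\qquad 1+k\theta\le r,\qquad k^2\theta\le Hr.$$
Let $u_j$ be the value of $U$ at the end of block $j$, with $u_0=0$. Then $u_j\le ru_{j-1}+H\gamma r^{j+1}$, so $u_j\le jH\gamma r^{j+1}$ by induction. Therefore $U_H\le H^2\gamma r^{K+2}=\epsilon/H$. ∎

**Corridors.** The proof uses Assumption 2 only for the sets $\Pi_h\cap\Pi_{\rm safe}$. In a corridor, two policies cover such a set. The member that always continues with the largest permitted probability dominates on non-idle states, and the fallback policy dominates on idle states. So $C=2$ suffices.

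## Appendix D. Proof of (1) and Corollary 1

The definition of $K$ gives $K^2a/(2b)\le H$, which is the upper bound in (1). For the lower bound, put $x=(K+1)a$. Maximality of $K$ gives
$$H<\frac xa+\frac{x(x+a)}{2ab}.$$
Hence $2Hab<(x+b+a/2)^2$, and $\ln\Lambda=x-a\ge\sqrt{2Hab}-b-\frac32a$.

For the corollary, the instances of Theorem 1 have $A,C,d\le H^4$ for large $H$, since $\theta\le2^H$. Also $\ln L=O(\ln H+\ln\ln(1/\delta))$.

In part (i), both $\ln(\theta/4)$ and $\ln(2H\theta)$ are $(1+o(1))\ln\theta$. Both $\ln(1/(128\delta))$ and $\ln(4H^2L/\delta)$ are $(1+o(1))\ln(1/\delta)$. Each of $\ln H$, $\ln L$, $\ln\theta$ and $\ln(1/\delta)$ is $o(\sqrt{H\ln\theta\ln(1/\delta)})$. Substituting (1) into Theorems 1 and 2(i) gives the claim. The same substitution gives part (iii).

In part (ii), the value of $\Lambda$ in Theorem 1 is $(\theta/4)^{H-1}$ for large $H$. Theorem 2(ii), run with failure probability $\frac14$, gives an $(\epsilon,0)$-learner with the matching exponent. ∎

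## Appendix E. Proof of Theorem 3

In both parts the reference classifier is $g_0(y,z)=\operatorname{sign}(y)$.

### E.1 Constant Risk

The bound is trivial for $H<16$, so assume $H\ge16$. Put
$$\tau=H^{1/4},\qquad\sigma=\frac1{\tau(1+\tau)}\le\frac16,\qquad\alpha_h=e^{-(H-h)\sigma}.$$
Let $\mu_h$ be the law of the classifier $\operatorname{sign}(y+\alpha_h\langle u,z\rangle)$, where $u$ is uniform on the unit sphere of $\mathbb R^m$. Then $p_h(y)=\bar\Phi(|y|/\alpha_h)$.

We apply Lemma 1 with $\lambda=11$, taking $q_h=p_h/4$ when $|y|\le\tau\alpha_h$ and $q_h=0$ otherwise. We use the standard bounds $\varphi(t)/(1+t)\le\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$.

**Condition (a).** We may assume $t=|y|/\alpha_h\le\tau$. Write $p=\bar\Phi(t)$, and let $\mathcal U$ be the set of directions whose classifiers lie outside $W$. By symmetry, $\mu_h(Z(y,z)\setminus W)$ has the law of
$$S(z)=\mathbb P_u(u\in\mathcal U,\ \langle u,z\rangle>t),$$
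and $\mathbb ES\ge p/2$.

Let $\Psi(\rho)$ be the probability that two standard normals with correlation $\rho$ both exceed $t$. Plackett's (1954) identity states that $\Psi'(\rho)$ is their joint density at $(t,t)$:
$$\Psi'(\rho)=\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.$$
Integrate from $0$, using $\Psi(0)=p^2$, $1/(1+v)\ge1-|v|$ and $\arcsin|\rho|\le\pi|\rho|/2$. This gives
$$|\Psi(\rho)-p^2|\le\tfrac14|\rho|\,e^{-t^2+t^2|\rho|}.$$

Now let $\rho=\langle u,u'\rangle$ for independent uniform directions. Then $\mathbb E\rho^2=1/m$ and $\mathbb Ee^{s\rho}\le e^{s^2/(2m)}$ for all real $s$. By Cauchy–Schwarz and $t^4\le H\le m$,
$$\operatorname{Var}S\le\mathbb E|\Psi(\rho)-p^2|\le\frac{e^{-t^2}}4\sqrt{\frac2m}\,e^{t^4/m}\le\frac{e^{-t^2}}{\sqrt m}.$$
Also $e^{-t^2}\le2\pi(1+t)^2p^2\le8\pi\sqrt H\,p^2$. Chebyshev's inequality gives
$$\mathbb P(S<p/4)\le128\pi\sqrt{H/m},$$
which is at most $1/22$ when $c_1$ is large enough.

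**Condition (b).** For $h\ge2$, put $t=|y|/\alpha_{h-1}$. If $t\le\tau$, then
$$\ln\frac{p_h(y)}{p_{h-1}(y)}=\int_{te^{-\sigma}}^t\frac{\varphi(v)}{\bar\Phi(v)}\,dv\le(1+\tau)\tau\sigma=1,$$
so $p_h\le4e\,q_{h-1}\le11q_{h-1}$. If $t>\tau$, then
$$p_h\le\exp(-\tau^2e^{-2\sigma}/2)\le e^{-\sqrt H/4}.$$
We may therefore take $e_h=e^{-\sqrt H/4}$ for $h\ge2$, and $e_1=p_1$. Since $\sigma\ge1/(2\sqrt H)$,
$$\mathbb Ee_1\le2\varphi(0)\,\alpha_1\int_0^\infty\bar\Phi(v)\,dv=\frac{\alpha_1}\pi\le e^{-\sqrt H/4}.$$
Hence $\eta\le He^{-\sqrt H/4}$.

**Condition (c).** The variable $p_H(y)=\bar\Phi(|y|)$ is uniform on $[0,\frac12]$, so it is at least $\frac14$ with probability $\frac12=2\epsilon$.

Lemma 1 now proves part (i). ∎

### E.2 Certain Safety

Pad the learner to $n$ episodes, append one episode of $\hat\pi$, and put $T=n+1$. We may assume $T\le m^H$, since otherwise the bound holds. Run against $f_0=(g_0,\dots,g_0)$, drawing all $y_k$ and $z_{kh}$ in advance.

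Call a non-idle pair $(k,h)$ *contested* if some vector $w$ has $y_k\langle w,x_{kh}\rangle<0$, while $y_l\langle w,x_{lh}\rangle>0$ for every earlier episode $l$ that was not idle at step $h$.

Almost surely, the learner stops at every contested pair. Playing $-g_0(x_{kh})$ is unsafe under $f_0$. Playing $g_0(x_{kh})$ is unsafe under the function that uses $w$ at step $h$ and $g_0$ elsewhere, and that function produces the same run up to this action. The inequalities are strict, so $w$ can be taken rational. Since $\delta=0$, continuing at a contested pair lies in a countable union of null events.

Let $t=\sqrt{2\ln(100T^2H)}$. For large $c_1$ we have $t^2\le8H\ln m$. Consider three events.

1. $|\langle z_{lh},z_{kh}\rangle|\le t\|z_{kh}\|$ for all $l<k$ and all $h$. This fails with probability at most $T^2He^{-t^2/2}=0.01$.
2. $\|z_{kh}\|\ge\sqrt m/2$ for all $k,h$. By the chi-square Chernoff bound, this fails with probability at most $THe^{-m/4}\le0.01$.
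3. $|y_k|\ge1/(10T)$ for all $k$. This fails with probability at most $0.08$.

With probability at least $\frac34(0.68-\frac14)>0.3$, the last episode earns its reward and has $|y_T|<1$. So there is a run in which this happens, all three events hold, and the learner stops at every contested pair. Fix such a run.

Put $\beta=\sqrt m/(4t)$ and $v_h=\beta^{h-1}/(10T)$. We show by induction that every episode that is not idle at step $h$ has $|y|\ge v_h$, and that every episode continuing there has $|y|\ge v_{h+1}$. Event 3 gives the first statement for $h=1$, and the second statement for $h$ gives the first for $h+1$.

Assume the first statement for $h$, and suppose episode $k$ is not idle at step $h$ and has $|y_k|<\beta v_h$. Take
$$w=\Big(1,\ -\operatorname{sign}(y_k)\,\frac{v_h}{2t}\,\frac{z_{kh}}{\|z_{kh}\|}\Big).$$
For each earlier episode $l$ that was not idle at step $h$, event 1 gives $|\langle w,x_{lh}\rangle-y_l|\le v_h/2<|y_l|$, so the sign is preserved. By event 2, the score of $x_{kh}$ moves by at least $\beta v_h>|y_k|$ against the sign of $y_k$. Thus $(k,h)$ is contested and the learner stops, which completes the induction.

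The last episode continues at step $H$ and has $|y_T|<1$, so $v_{H+1}<1$. Therefore
$$n+1>\frac{\beta^H}{10}\ge\frac1{10}\Big(\frac m{128H\ln m}\Big)^{H/2},$$
which proves part (ii). ∎
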